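# Chunks Without Names: A Square-Root Threshold for Multiset-to-Multiset Message Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Two idealizations are used to reason about message passing on heterophilic graphs: every edge has the correct sign, or every node sorts its neighbors into the correct class-wise chunks. Both assumptions reveal something about the labels. We ask how much they reveal when the chunks carry no class names, and we answer for the sparse block model with $C$ classes. On purely heterophilic graphs, correct signs need average degree of order $C\log C$ before any algorithm beats random guessing. We prove that correct anonymous chunks need only $\sqrt C\,(1-\Theta(1/\log C))$, with matching bounds that hold for all algorithms. For every $C\ge3$ and every homophily level, we also find the exact threshold above which message passing can amplify arbitrarily weak features. A linear layer with three chunks attains it. With five classes and no homophilic edges, this threshold is degree $12/7$ for chunks and $16$ for signs.

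## 1 Introduction

Signed message passing (SMP) handles heterophily by giving negative weights to edges between different classes (Bo et al., 2021; Yan et al., 2022). Liang et al. (2024) showed that linear SMP can fail with three or more classes even if all its signs are correct. They proposed multiset-to-multiset (m-2-m) message passing, in which a node divides its neighbors into chunks and aggregates each chunk separately.

Their multi-hop and oversmoothing guarantees (Lemma 3.5 and Theorem 3.7) assume that chunk $t$ holds exactly the neighbors of class $t$. This assumption already discloses the label of every non-isolated node, whereas signs disclose only equalities and inequalities. However, their Definition 3.3 contains a weaker notion, which asks only that no chunk mix two classes. A node then knows which of its neighbors belong together, but it cannot name their classes.

*How much more do such anonymous chunks reveal than signs?*

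The gap is polynomial in the number of classes. A node of degree $d$ sees $d$ signs, but its chunks compare about $d^2/2$ pairs of neighbors. This suggests a transition near $d=\sqrt C$. The main work is to show that the many inequalities revealed by the chunks do not allow recovery much earlier, and to determine how much they do help.

We make three contributions.

- **Analysis:** We locate the recovery threshold for anonymous chunks up to a window of order $1/\log C$. On purely heterophilic graphs, we show that this is the true order of the correction (Theorem 3.1).
- **Method:** We give a linear three-chunk layer and its exact threshold for amplifying weak features. No message passing network of any fixed depth has a better threshold (Theorem 3.3).
- **Comparison:** We set these results against bounds for signs that do not depend on the architecture (Proposition 2.4 and Table 1).

## 2 Limitations of Correct Signs

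This section defines the model and records what signs can achieve. All proofs are in Appendix A, and logarithms are natural.

### 2.1 Preliminaries

**Graph and features.** We fix all parameters and let the number of nodes $N$ tend to infinity.

**Definition 2.1 (Block model).** Let $C\ge3$, $\alpha\ge0$ and $\beta>0$. The labels $y_v$ are independent and uniform on $[C]$. Each pair of nodes is joined independently, with probability $C\alpha/N$ if their labels agree and $C\beta/N$ otherwise.

Thus a node has on average $\alpha$ homophilic neighbors and $D=(C-1)\beta$ heterophilic neighbors. When features are present, they are
$$\mathbf x_v=\varepsilon\boldsymbol\mu_{y_v}+\mathbf g_v,\qquad 0<\varepsilon\le1.$$
Here $\boldsymbol\mu_1,\dots,\boldsymbol\mu_C\in\mathbb R^{C-1}$ are the unit vertices of a centered regular simplex, and the $\mathbf g_v$ are independent standard Gaussian vectors.

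**Oracles.** We treat each idealization as side information.

**Definition 2.2 (Signs and chunks).** The *sign oracle* tells, for each edge, whether its endpoints have the same label. The *chunk oracle* gives, for each node $v$, the partition $\Pi_v$ of $\mathcal N(v)\cup\{v\}$ into classes, as an unordered collection of blocks.

The sign oracle is the sign pattern of a desirable matrix in the sense of Liang et al. The chunk oracle is their coarsest desirable partition, with the central node included. It therefore determines the signs. When $\alpha=0$, including the central node adds no information.

**Tasks.** We consider unrestricted algorithms without features, and local algorithms with features.

**Definition 2.3 (Recovery and amplification).** The accuracy of a featureless estimator is the fraction of nodes it labels correctly, maximized over renamings of the classes. *Recovery is possible* if some function of the graph and the oracle has expected accuracy with $\liminf>1/C$. It is *impossible* if the expected accuracy of every such function tends to $1/C$.

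With features, a *local classifier* labels a node by a measurable function of its rooted neighborhood of some fixed radius, including the features and oracle answers there. Let $\mathrm{Acc}(\varepsilon)$ be the supremum, over all radii and all such classifiers, of the limiting probability of a correct label.

Local classifiers include all message passing networks of fixed depth, with arbitrary width, attention and nonlinearities.

### 2.2 Limitation: Signs Need High Degree

For $\ell\ge2$, put
$$\eta_\ell=\frac{\log\ell-\log(\ell-1)}{\log\ell}\le\frac1{(\ell-1)\log\ell}.$$

**Proposition 2.4 (Baseline for signs).** *Assume the sign oracle.*

*(a) Recovery is impossible if $\alpha+\eta_CD<1$, and in particular if $D<(1-\alpha)(C-1)\log C$.*

*(b) Let $\rho_{\rm sign}=\alpha+D/(C-1)^2$. If $\rho_{\rm sign}>1$, then $\inf_\varepsilon\mathrm{Acc}(\varepsilon)>1/C$. If $\rho_{\rm sign}<1$, then $\mathrm{Acc}(\varepsilon)=1/C+O(\varepsilon)$.*

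This proposition applies known methods and serves as our point of comparison (see Section 5). The order in (a) is correct for $\alpha=0$, where the problem is planted coloring and recovery is possible at degree $(2+o(1))C\log C$ (Banks et al., 2016).

## 3 Multiset-to-Multiset Message Passing Without Names

### 3.1 What Anonymous Chunks Reveal

**Clusters.** Link two nodes if they share a block of some $\Pi_v$, and call the resulting components *clusters*. Each cluster lies within one class. Clusters grow along homophilic edges and across common neighbors, with branching number
$$R=\alpha+\frac{D^2}{C-1}.$$

**Theoretical result.** The chunks also certify about $D^2$ inequalities per node. Their effect on the threshold is only logarithmically small.

**Theorem 3.1 (Recovery from anonymous chunks).** *Assume the chunk oracle. There are absolute constants $C_0$ and $c_0>0$ for which the following hold.*

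*(a) If $R>1$, recovery is possible in nearly linear time, with accuracy $\zeta+(1-\zeta)/C-o(1)$. Here $\zeta$ is the positive solution of $1-\zeta=\exp(-\alpha\zeta-D(1-e^{-\beta\zeta}))$.*

*(b) Let $2\le\ell\le C$ be an integer and put $\kappa=(\ell-1)\beta$. Recovery is impossible if*
$$\alpha+\kappa+(C-\ell)\beta\big(\beta+\kappa\min\{1,\eta_\ell+\kappa\}\big)<1.\tag{1}$$
*In particular, it is impossible if $C\ge C_0$ and $R\le1-5/\log C$.*

*(c) If $\alpha=0$, $C\ge C_0$ and $R\ge1-c_0/\log C$, recovery is possible.*

Part (c) works below percolation. All clusters are then of sublinear size, but the larger ones conflict so often that any balanced consistent coloring of them correlates with the truth.

**Corollary 3.2 (Square-root law).** *For fixed $\alpha<1$ and $C\to\infty$, the transition from impossible to possible recovery occurs at $D=(1+o(1))\sqrt{(1-\alpha)C}$. For $\alpha=0$, it occurs at*
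$$D=\sqrt C\,\big(1-\Theta(1/\log C)\big).$$

### 3.2 Proposed Method: Three Chunks

**Core idea: returning neighbors.** Suppose $v$ sends a message to a node $u$ of another class. A neighbor of $v$ that shares a block with $u$ is direct evidence about $y_u$. SMP cannot distinguish this neighbor from the other heterophilic neighbors of $v$. We give it a separate channel.

**Method details.** Each directed edge $v\to u$ carries two vectors, initialized as $(\mathbf a_{v\to u},\mathbf b_{v\to u})=(\mathbf 0,\mathbf x_v)$. To update them, use $\Pi_v$ to divide $\mathcal N(v)\setminus\{u\}$ into three chunks:

1. the block of $v$;
2. the block of $u$, if it differs from that of $v$ (otherwise this chunk is empty);
3. all remaining neighbors.

Let $\mathbf S_1,\mathbf S_2,\mathbf S_3$ be the sums of $\mathbf b_{w\to v}$ over these chunks, and let $\mathbf A=\sum_{w\in\mathcal N(v)\setminus\{u\}}\mathbf a_{w\to v}$. The new message is
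$$(\mathbf a_{v\to u},\mathbf b_{v\to u})=\begin{cases}\Big(\mathbf S_2-\frac{\mathbf S_3}{C-2},\ \mathbf A+\mathbf S_1-\frac{\mathbf S_3}{C-2}\Big)&\text{if }y_u\ne y_v,\\[6pt]\Big(\mathbf 0,\ \mathbf A+\mathbf S_1-\frac{\mathbf S_3}{C-1}\Big)&\text{if }y_u=y_v.\end{cases}\tag{2}$$
After $K-1$ updates, node $v$ outputs $\mathbf h_v=\mathbf A+\mathbf S_1-\mathbf S_3/(C-1)$, with the sums now taken over all its neighbors. Using block sums, a layer takes $O(C)$ operations per edge.

**Theoretical result.** Define
$$\tau_1=\alpha+\frac\beta{C-2},\qquad\tau_2=\frac{((C-1)^2-2)\beta^2}{C-2}-\frac{\alpha\beta}{(C-1)(C-2)},$$
and let $\rho_{\rm chunk}$ be the larger root of $z^2=\tau_1z+\tau_2$. The roots are real, and $\rho_{\rm chunk}>\rho_{\rm sign}$ always (Appendix A.6).

**Theorem 3.3 (Exact amplification threshold).** *Assume the chunk oracle, with any $C\ge3$, $\alpha\ge0$ and $\beta>0$.*

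*(a) If $\rho_{\rm chunk}>1$, there is $c>0$ such that, for every $\varepsilon$, the Bayes read-out of $\mathbf h_v$ at a depth $K=O(1+\log(1/\varepsilon))$ has limiting accuracy at least $1/C+c$.*

*(b) If $\rho_{\rm chunk}<1$, then $\mathrm{Acc}(\varepsilon)=1/C+O(\varepsilon)$.*

Thus neither more chunks nor nonlinear layers improve the threshold of (2).

## 4 Comparison of Thresholds

For $\alpha=0$, the equation $\rho_{\rm chunk}=1$ reads
$$\frac D{(C-1)(C-2)}+\frac{((C-1)^2-2)D^2}{(C-1)^2(C-2)}=1.\tag{3}$$
Table 1 evaluates our formulas in this case.

| $C$ | Signs: no recovery below | Signs: amplification threshold | Chunks: no recovery below | Chunks: amplification threshold | Chunks: recovery above |
|---|---|---|---|---|---|
| 3 | 2.71 | 4 | 1 | 1 | 1.41 |
| 5 | 7.21 | 16 | 1.33 | 12/7 | 2 |
| 10 | 21.9 | 81 | 1.99 | 2.81 | 3 |
| 100 | 458 | 9801 | 6.82 | 9.90 | 9.95 |

*Table 1: Average degrees for $\alpha=0$, rounded. The fourth column uses (1) with $\ell=2$.*

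**First**, the amplification threshold falls from $(C-1)^2$ to about $\sqrt C$, which is a fourth root.

**Second**, (3) places the amplification threshold at $R=1-(1+o(1))/C$. For large $C$ and $1-c_0/\log C\le R\le1-2/C$, the labels can therefore be recovered without any features, although no local classifier amplifies weak ones.

## 5 Related Work

**Message passing under heterophily.** Our two oracles come from Liang et al. (2024). Dai et al. (2022) aggregate neighbors by predicted class name, and Zhu et al. (2020) exploit the homophily of two-hop neighborhoods. Baranwal et al. (2023) and Baranwal (2026) study message passing on the sparse contextual block model without an oracle. We know of no earlier threshold for anonymous chunks.

**Labeled block models.** The sign oracle is an instance of the labeled block model of Heimlicher et al. (2012). The number $\rho_{\rm sign}$ is its Kesten–Stigum quantity; compare Eq. (3) of Saade et al. (2016). Proposition 2.4(a) follows the information contraction argument of Gu & Polyanskiy (2020), whose inequality we also use in Theorem 3.1(b). The reduction to trees follows Mossel et al. (2015). Searching for a balanced consistent coloring, as in Theorem 3.1(c), is the strategy of Abbe & Sandon (2016) and Banks et al. (2016). Here it must be applied to near-critical clusters that are built from the same edges as their conflicts.

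**Reconstruction on trees.** Theorem 3.3 uses the second moment method of Kesten & Stigum (1966). Its converse is in the spirit of robust reconstruction (Janson & Mossel, 2004) and local subadditivity of $\chi^2$-information (Gu & Polyanskiy, 2023). Those results concern first-order broadcast processes. Neighboring partitions share two nodes, so our process is of second order and its factor graph has short cycles. Bandeira et al. (2021) use messages on pairs of labels for a similar reason in the equitable block model.

**Partition queries.** Each $\Pi_v$ is a strong subset query in the sense of Black et al. (2025). They establish the quadratic advantage of such queries over pair queries for learning a worst-case partition exactly, when the learner chooses the queries. In our setting the graph dictates the queries, and the question is where partial recovery begins.

## 6 Conclusion

The advantage of chunks over signs survives the removal of class names. It lowers the degree needed for recovery from order $C\log C$ to about $\sqrt C$, and three chunks attain the best possible amplification threshold. Our oracles are noiseless, and we make no claim about how well a trained attention layer approximates them. We leave open the exact recovery threshold at fixed $C$, the constant in the $1/\log C$ correction, and amplification at criticality.

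## Appendix A: Proofs

### A.1 From the Graph to a Tree

Consider the random tree whose root $o$ has a uniform label. Each vertex independently has $\mathrm{Poisson}(\alpha)$ children of its own class and $\mathrm{Poisson}(\beta)$ children of each other class. Write $v^-$ for the parent of $v$.

We use standard local convergence. At any fixed radius, the labeled neighborhood of a random node converges in total variation to that of $o$. The fraction of nodes with a given local property converges in probability to its probability on the tree.

Let $\mathcal B_r$ consist of the tree to depth $r+1$, the oracle answers at depths at most $r$, and the labels at depths $r$ and $r+1$.

**Lemma A.1.** *For either oracle, if $\mathbb E|\mathbb P(y_o=c\mid\mathcal B_r)-1/C|\to0$ as $r\to\infty$ for every $c$, then recovery is impossible.*

*Proof.* Fix $r$ and choose distinct random nodes $i,j$. Let $W$ be the set of nodes at distance less than $r$ from $i$, and reveal all labels outside $W$. With high probability, $j\notin W$, the ball of radius $r+1$ is a tree, and all classes have size $(1+o(1))N/C$. The size of the ball is bounded in probability.

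Compare the labelings of $W$ that are consistent with the oracle. Edges contribute the same likelihood to each, since their signs are known. Non-edges meeting $W$ contribute $\exp(-(\alpha+D)|W|+o(1))$, uniformly in the labeling. So the posterior is asymptotically uniform on consistent labelings, which is exactly the posterior given $\mathcal B_r$ on the tree.

Let $\mathcal O$ be the graph with its oracle answers. Jensen's inequality, followed by $r\to\infty$, gives $\mathbb E|\mathbb P(y_i=c\mid\mathcal O,y_j)-1/C|\to0$. Expanding the square, every estimator $\hat y(\mathcal O)$ satisfies
$$\mathbb E\Big(\sum_v\mathbb 1[\hat y_v=a]\big(\mathbb 1[y_v=c]-1/C\big)\Big)^2=o(N^2)\quad\text{for all }a,c.$$
Hence each of the finitely many renamings has accuracy $1/C+o(1)$ in probability. ∎

We also use two information inequalities.

**(I1)** Suppose $Z_1,\dots,Z_k$ are independent given $X$, and the law of $Z_j$ depends only on a function $X_j$ of $X$. Then $I(X;Z_1,\dots,Z_k)\le\sum_jI(X_j;Z_j)$.

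**(I2)** Suppose $(X,X')$ is a uniform pair of distinct elements of $[\ell]$, and $X\to X'\to Z$ is a Markov chain. Then $I(X;Z)\le\eta_\ell I(X';Z)$ (Gu & Polyanskiy, 2020, Section 5.2).

### A.2 Proof of Proposition 2.4(a)

Let $I_r$ be the information about $y_o$ in the signed tree to depth $r$ together with the labels at depth $r$. By the Markov property, $I_r=I(y_o;\mathcal B_r)$.

Condition on the signs at the root, which are independent of $y_o$. A homophilic child's subtree carries information $I_{r-1}$ about $y_o$. By (I2), a heterophilic child's subtree carries at most $\eta_CI_{r-1}$. Then (I1) gives $I_r\le(\alpha+\eta_CD)I_{r-1}$. Pinsker's inequality and Lemma A.1 finish the proof. ∎

### A.3 Proof of Theorem 3.1(a)

For a class $a$, keep only the edges with an endpoint in $a$. The clusters of class $a$ are the intersections of $a$ with the components of this graph. It is a two-type inhomogeneous random graph with mean offspring matrix $\left(\begin{smallmatrix}\alpha&D\\\beta&0\end{smallmatrix}\right)$. This matrix is irreducible, and its spectral radius exceeds one exactly when $R>1$.

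Such a graph has, with high probability, a unique component of linear size. Its share of each type is the survival probability of the branching process started from that type (Bollobás et al., 2007, Theorems 3.1, 3.12 and 9.10). For class $a$, this probability is $\zeta$.

Compute the clusters by union–find. Give the $C$ largest clusters distinct labels, and label all other nodes independently at random. ∎

### A.4 Proof of Theorem 3.1(b)

**Step 1: Reveal all but $\ell$ classes.** Fix $L\subseteq[C]$ of size $\ell$, and take $y_o$ uniform on $L$. Call a vertex *hidden* if its label lies in $L$, and *visible* otherwise.

A *core* is a connected component of hidden vertices. The core of $o$ has generation $0$. The visible children of a core's vertices are its *hubs*. The hidden children of these hubs are the top vertices of the cores of the next generation. By (1), $\alpha+\kappa<1$. A core is therefore finite, with mean size $1/(1-\alpha-\kappa)$, and its mean number of hubs is
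$$H=\frac{(C-\ell)\beta}{1-\alpha-\kappa}.$$

Let $Y_0=y_o$. For $k\ge1$, let $Y_k$ consist of:

- the cores of generations less than $k$, and their hubs with labels;
- the top vertices of generation $k$, with labels;
- the partitions at those core vertices and hubs, restricted to the vertices just listed.

The rest of the tree consists of the subtrees at visible children of hubs and the subtrees below the labeled top vertices. Given $Y_k$, these labeled subtrees can be sampled without knowing any further label. Together with $Y_k$, they determine all the partitions.

Consequently, $\mathcal B_r$ can be simulated from $Y_k$ whenever the cores of generations less than $k$ lie at depths less than $r$. For fixed $k$, this event has probability tending to one as $r\to\infty$.

It suffices to prove that $I_k:=I(y_o;Y_k)\to0$. Indeed, the laws of $\mathcal B_r$ under any two root labels in $L$ then merge in total variation. Since $L$ is arbitrary, Lemma A.1 applies.

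**Step 2: Contraction.** Condition on the root core, its labeled hubs, their hidden children, and the restricted partitions at the core vertices and hubs. These data are invariant under permutations of $L$, so each hidden label remains uniform on $L$. Below each hidden child of a hub lies a copy of $Y_{k-1}$. Let $O_w$ collect the copies below hub $w$.

Given the core's labels, the $O_w$ are independent, and the law of $O_w$ depends only on $y_{w^-}$. By (I1), the conditional information about $y_o$ is at most $\sum_wI(y_{w^-};O_w)$.

Suppose $w$ has $n_0$ hidden children in the class of $w^-$ and $n_1$ other hidden children. These counts are Poisson with means $\beta$ and $\kappa$. Data processing and (I1), applied to the children's labels, give
$$I(y_{w^-};O_w)\le(n_0+n_1)I_{k-1}.$$
If $n_1=1$, the copies are independent given $y_{w^-}$. Then (I1) and (I2) improve the bound to $(n_0+\eta_\ell)I_{k-1}$. The mean coefficient is thus
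$$\beta+\eta_\ell\kappa e^{-\kappa}+\kappa(1-e^{-\kappa})\le\beta+\kappa\min\{1,\eta_\ell+\kappa\}.$$
Multiplying by $H$ gives a number less than one, by (1). Hence $I_k\to0$.

**Step 3: Large $C$.** If $R\le1$, then $\beta\le(C-1)^{-1/2}$. Take $\ell=\lceil C^{2/9}\rceil$. The left side of (1) is at most
$$R+\kappa+(\ell-1)\eta_\ell+\ell^2\beta\le R+\frac{9}{2\log C}+O(C^{-1/18}).$$
This is less than one if $R\le1-5/\log C$ and $C$ is large. ∎

### A.5 Proof of Theorem 3.1(c)

Let $\alpha=0$. By part (a), we may assume $R\le1$. Put $s=\lceil(M\log C)^2\rceil$ and $c_0=1/(4M)$, where the absolute constant $M$ is chosen in Step 5. We take $C$ large in terms of $M$, so that $R\ge1/2$, $D=\Theta(\sqrt C)$ and $\beta\le1/8$.

**Step 1: Large clusters.** On the tree, choose one grandchild of the root's class below each child that has such a grandchild, and iterate. This shows that the root's cluster contains a Galton–Watson tree with $\mathrm{Poisson}(\nu)$ offspring, where $\nu=D(1-e^{-\beta})$. We have
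$$0\le1-\nu\le1-R+\beta/2\le s^{-1/2}\le1/2.$$
The size of that tree equals $k$ with probability
$$\frac{e^{-\nu k}(\nu k)^{k-1}}{k!}\ge e^{-1}k^{-3/2}(\nu e^{1-\nu})^k\ge e^{-1}k^{-3/2}e^{-(1-\nu)^2k}.$$
Summing over $s\le k\le2s$, the root's cluster has size at least $s$ with probability $x\ge c_1/\sqrt s$, where $c_1>0$ is absolute.

Let $U$ be the union of the graph's clusters of size at least $s$. Membership in $U$ is a local property. So, with high probability, each class contains $(x+o(1))N/C$ nodes of $U$, and $|U|\ge c_1N/(2\sqrt s)$.

Call $\sigma:U\to[C]$ a *candidate* if it is constant on clusters and takes each value at most $2|U|/C$ times. There are at most $C^{|U|/s}$ candidates. A candidate is *consistent* if it gives different values to nodes of $U$ lying in different blocks of some $\Pi_w$. With high probability, the true labeling is a consistent candidate. The estimator outputs any consistent candidate and extends it arbitrarily.

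Let $Q(\sigma)$ count the ordered pairs $(v,u)\in U^2$ with $\sigma(v)=\sigma(u)$ and $y_v\ne y_u$. Steps 2–5 show that, with high probability, every consistent candidate satisfies
$$Q(\sigma)<|U|^2/(2C).\tag{4}$$

**Step 2: Edges that do not affect the clusters.** Condition on the labels, with all class sizes at most $2N/C$. An edge between classes $a$ and $c$ is *lone* if it forms a whole component of the bipartite graph between those classes. Expose all edges that are not lone. They determine the clusters, and hence $U$ and the candidates.

A node of class $a$ is *free for $c$* if it has no exposed edge to class $c$. Conditionally, the lone edges of different pairs of classes are independent. For a given pair, they form a matching $\mathcal M$ between the free nodes, with probability proportional to $(p/(1-p))^{|\mathcal M|}$, where $p=C\beta/N$.

For any set $F$ of possible lone edges,
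$$\mathbb P(\text{no edge of }F\text{ occurs})\le e^{-p|F|/2}.\tag{5}$$
To see this, condition on the absence of some edges of $F$ and consider the next edge $e$. Given the rest of its matching, any possible edge is present with probability $p$ or $0$. Hence another edge of that matching touches $e$ with probability at most $(4N/C)p=4\beta\le1/2$. If none does, $e$ is present with probability $p$. Each successive edge is therefore present with conditional probability at least $p/2$, which proves (5).

**Step 3: Good nodes.** A *split* is a partition of the classes into sets $A,A',B$ with $|B|=\lfloor C/3\rfloor$. For a given split:

- A node with label in $A'$ is *good* if it is free for all but at most $D/20$ other classes.
- A node with label in $A$ is *good* if, for each $a\in A'$, it has at least $D/5$ lone edges to nodes that have labels in $B$ and are free for $a$.

On the tree, a node fails to be free for a given class with probability at most $2\beta^2$. By Markov's inequality, the first condition fails with probability at most $40/D$.

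For the second condition, count the classes of $B$ in which the node has exactly one neighbor, and that neighbor has no further neighbor in the node's class or in $a$. This count is binomial with parameters $|B|$ and $\beta e^{-3\beta}$, so its mean is $(1/3-o_C(1))D$. By a Chernoff bound, the second condition fails with probability at most $Ce^{-\Omega(D)}$.

Both conditions are local, and the number of splits does not depend on $N$. So, with high probability, every split has at most $O(C^{-1/2})N\le|U|/80$ nodes in $A\cup A'$ that are not good.

**Step 4: One wrong candidate.** Given the exposed edges, fix a candidate $\sigma$ that violates (4). Choose $B$ uniformly and assign the other classes to $A$ or $A'$ by fair coins. A given ordered pair of distinct classes lands in $A\times A'$ with probability $1/9-o_C(1)\ge1/10$. So we can fix a split for which at least $|U|^2/(20C)$ of the pairs $(v,u)$ counted by $Q(\sigma)$ have $y_v\in A$ and $y_u\in A'$.

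Now expose the lone edges between $A$ and $B$. This determines which nodes are good. Suppose at most $|U|/80$ are not. Each of these belongs to at most $2|U|/C$ of our pairs, so at least $|U|^2/(40C)$ pairs consist of two good nodes.

Take such a pair $(v,u)$. The lone edges of $v$ lead to distinct classes. Hence at least $D/5-D/20\ge D/10$ nodes $w$ with $y_w\in B$ have the following properties: $vw$ is lone, $w$ is free for $y_u$, and $u$ is free for $y_w$. If the possible lone edge $uw$ occurs, then $u$ and $v$ lie in different blocks of $\Pi_w$, and $\sigma$ is inconsistent.

Suppose the same edge $uw$ arises from two different nodes $v,v'$. Then $y_v\ne y_{v'}$, because $vw$ is lone, while $\sigma(v)=\sigma(v')$. In that case $\sigma$ is already inconsistent. Otherwise, consistency forbids at least $|U|^2D/(400C)$ distinct possible edges between $A'$ and $B$, all still unexposed. By (5), they are all absent with probability at most
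$$\exp\Big(-\frac{R|U|^2}{800N}\Big)\le\exp\Big(-\frac{|U|^2}{1600N}\Big).$$

**Step 5: Union bound.** Outside the exceptional events of Steps 1–3, the probability that some consistent candidate violates (4) is at most
$$\exp\Big(\frac{|U|\log C}s-\frac{|U|^2}{1600N}\Big)\le\exp\Big(\frac{|U|}{\sqrt s}\Big(\frac1M-\frac{c_1}{3200}\Big)\Big).$$
This tends to zero for $M=6400/c_1$.

**Step 6: Accuracy.** Let $w_{ak}$ count the nodes of $U$ with true label $a$ and $\sigma$-value $k$. By Cauchy–Schwarz and (4),
$$\sum_{a,k}w_{ak}^2=\sum_k\Big(\sum_aw_{ak}\Big)^2-Q(\sigma)>\frac{|U|^2}{2C}.$$
All row and column sums of $(w_{ak})$ are at most $2|U|/C$. After division by this number, the matrix is dominated by a doubly stochastic matrix. Birkhoff's theorem then gives
$$\sum_{a,k}w_{ak}^2\le\frac{2|U|}C\max_\pi\sum_aw_{a\pi(a)}.$$
So some renaming labels at least $|U|/4$ nodes correctly. The accuracy is $\Omega(1/\log C)$, which exceeds $1/C$ for large $C$. ∎

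Corollary 3.2 follows by solving the conditions of Theorem 3.1 for $D$.

### A.6 Proof of Theorem 3.3 and Proposition 2.4(b)

By local convergence, we may work on the tree. Put $n=C-1$, $m=C-2$ and $d=\alpha+D$. Let $\rho$ denote $\rho_{\rm chunk}$ or $\rho_{\rm sign}$, according to the oracle. In this subsection, constants may depend on $C,\alpha,\beta$, but not on $\varepsilon$.

#### A.6.1 The linear recursion

Let $\mathcal E$ be the tree with its oracle answers. Under the chunk oracle, a non-root vertex with $y_v\ne y_{v^-}$ has type *pair* and state $\omega_v=(y_{v^-},y_v)$. Every other vertex has type *single* and state $\omega_v=y_v$. Under the sign oracle, all vertices are single.

By symmetry, the law of the answers in a subtree depends only on the type of its top vertex. Given $\mathcal E$, each state is uniform on its range, and the states along a downward path form a Markov chain. The transitions from a vertex $z$ to a child $v$ are as follows.

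| Type of $z$ | Label of $v$ | Mean number of such children | $\theta_v$ |
|---|---|---|---|
| either | $y_z$ | $\alpha$ | $\theta_z$ |
| single | uniform on the other $n$ classes | $n\beta$ | $-\theta_z/n$ |
| pair | $y_{z^-}$ | $\beta$ | $\theta_{z^-}$ |
| pair | uniform on the remaining $m$ classes | $m\beta$ | $-(\theta_z+\theta_{z^-})/m$ |

Starting from $\theta_o=1$, the last column defines numbers such that
$$\mathbb E[\phi(y_v)\mid y_o,\mathcal E]=\theta_v\phi(y_o)$$
for every mean-zero function $\phi$ on $[C]$. More generally, for a descendant $v$ of $z$,
$$\mathbb E[\phi(y_v)\mid\omega_z,\mathcal E]=a_v\phi(y_{z^-})+b_v\phi(y_z).\tag{6}$$
Here $a_v$ and $b_v$ come from the same recursion, started at $(\theta_{z^-},\theta_z)=(1,0)$ and $(0,1)$ respectively.

Start the recursion at a vertex of either type, with any initial values. Let $T_k$ be the expected sum of $\theta_v^2$ over the vertices $k$ levels below it. For signs, $T_k=\rho^kT_0$.

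For chunks and $k\ge1$, the table gives the following expected sums at level $k$:

- $\theta_v^2$ over single vertices has sum $\alpha T_{k-1}$;
- $\theta_{v^-}^2$ over pair vertices has sum $n\beta T_{k-1}$;
- $\theta_{v^-}\theta_v$ over pair vertices has sum $-\beta T_{k-1}$.

Therefore
$$\begin{aligned}T_{k+1}&=\alpha T_k+\frac{\alpha\beta}nT_{k-1}+n\beta^2T_{k-1}+\frac\beta m\big(T_k-\alpha T_{k-1}+(n-2)\beta T_{k-1}\big)\\&=\tau_1T_k+\tau_2T_{k-1}.\end{aligned}$$

At $z=\alpha+\beta/n=\rho_{\rm sign}$, the polynomial $z^2-\tau_1z-\tau_2$ equals $-\beta^2(n^{-2}+n^2-2)/m<0$. Its roots thus satisfy $\rho'<\rho_{\rm sign}<\rho$. Since $\tau_1>0$, we also have $|\rho'|<\rho$. At the root $o$ we have $T_0=1$ and $T_1=\rho_{\rm sign}>\rho'$, so the coefficient of $\rho^k$ in $T_k$ is positive.

For both oracles, we conclude that
$$\mathbb E\sum_{v\text{ at level }k\text{ below }z}(a_v^2+b_v^2)=O(\rho^k),\qquad T_k=\Theta(\rho^k)\text{ when started at }o.\tag{7}$$

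#### A.6.2 Above the threshold

Let $\rho>1$, and start the recursion at $o$. By induction on (2), the sum of $\theta_w\mathbf x_w$ over a given level below $v$ equals $\theta_{v^-}\mathbf a_{v\to v^-}+\theta_v\mathbf b_{v\to v^-}$. The output at the root is therefore
$$\mathbf h=\sum_{v\text{ at depth }K}\theta_v\mathbf x_v.$$
For signs, use the same sum with the corresponding $\theta_v$. Then $\mathbb E\langle\mathbf h,\boldsymbol\mu_{y_o}\rangle=\varepsilon T_K$, and
$$\mathbb E\|\mathbf h\|^2=(n+\varepsilon^2)T_K+\varepsilon^2\,\mathbb E\sum_{v\ne w}\theta_v\theta_w\,\mathbb E\big[\langle\boldsymbol\mu_{y_v},\boldsymbol\mu_{y_w}\rangle\mid\mathcal E\big].$$

Let $z$, at depth $j$, be the last common ancestor of $v$ and $w$. Let $z',z''$ be its children toward $v,w$. Define $c_v=|a_v|+|b_v|$ by (6) from $z'$, and define $c_w$ from $z''$. Put $\Theta_z=|\theta_z|+|\theta_{z^-}|$, with $\theta_{o^-}=0$.

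The table gives $|\theta_{z'}|\le\Theta_z$, so $|\theta_v|\le c_v\Theta_z$, and likewise for $w$. Given $\mathcal E$ and the labels of $z,z',z''$, the labels $y_v,y_w$ are independent. By (6), their expected inner product is at most $c_vc_w$ in absolute value. Each summand is thus at most $\Theta_z^2c_v^2c_w^2$.

A vertex has $d^2$ ordered pairs of children on average. The answers in the two subtrees are independent given their types, and $\mathbb E\sum_{z\text{ at depth }j}\Theta_z^2=O(\rho^j)$. By (7), the sum over $v\ne w$ has expectation
$$O\Big(\sum_{j<K}\rho^j\rho^{2(K-j)}\Big)=O(\rho^{2K}).$$
If $\varepsilon^2\rho^K\ge1$, it follows that
$$\frac{(\mathbb E\langle\mathbf h,\boldsymbol\mu_{y_o}\rangle)^2}{\mathbb E\|\mathbf h\|^2}\ge c'$$
for a constant $c'>0$.

Let $\pi$ be the posterior of $y_o$ given $\mathbf h$. By Cauchy–Schwarz, $\mathbb E\|\sum_a\pi_a\boldsymbol\mu_a\|^2\ge c'$. Since $\|\sum_a\pi_a\boldsymbol\mu_a\|^2=(C\sum_a\pi_a^2-1)/n$, the Bayes accuracy satisfies
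$$\mathbb E\max_a\pi_a\ge\mathbb E\sum_a\pi_a^2\ge\frac1C+\frac{c'n}C.$$

#### A.6.3 Below the threshold

Let $\rho<1$. All norms below are $L^2$ norms for the uniform law on states.

**Step 1: The linear part contracts.** Fix a vertex $v$. For a descendant $w$, let $\mathsf P_wg=\mathbb E[g(\omega_w)\mid\omega_v,\mathcal E]$, acting on mean-zero functions $g$. We claim that, for either type of $v$,
$$\Gamma_r:=\mathbb E\sum_{w\text{ at level }r\text{ below }v}\|\mathsf P_w\|_{\rm op}^2\longrightarrow0.\tag{8}$$

The state spaces are finite, so it suffices to treat each $g$ in a basis. Functions of $y_w$ alone or of $y_{w^-}$ alone contribute $O(\rho^r)$, by (6) and (7). For pair states, the orthogonal complement of these functions consists of the functions $g(a,c)$, $a\ne c$, with zero row and column sums.

Move such a $g$ up one edge, to a parent $z$. If $z$ is single, the result is zero. If $z$ is a pair vertex, the third row of the table gives the transpose of $g$, and the fourth gives $-1/m$ times the transpose. The transpose again has zero row and column sums. These functions therefore contribute at most $(\beta+\beta/m)^r\|g\|^2=(n\beta/m)^r\|g\|^2$.

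It remains to check that $n\beta/m<1$. Keeping only heterophilic paths in $T_k$ shows that $\rho$ is at least its value at $\alpha=0$. If $\beta\ge m/n$, then at $\alpha=0$,
$$\tau_1+\tau_2\ge\frac1n+\frac{m(n^2-2)}{n^2}\ge1.$$
This would force $\rho\ge1$. So (8) holds.

**Step 2: The nonlinear part is quadratic.** Let $O_v^k$ consist of the features and answers at the vertices less than $k$ levels below $v$, including $v$ when $k\ge1$. Let $1+f$ be the posterior density of $\omega_v$ given $O_v^k$, relative to the uniform law. Let $\chi_k$ be the maximum of $\mathbb E\|f\|^2$ over the types, so that $\chi_0=0$.

To bound $\chi_{k+r}$, condition on the answers in the first $r$ levels. The remaining inputs are the features in those levels and the observations $O_w^k$ at level $r$. They are independent given the labels through level $r$. Input $j$ depends on one label or state $\omega_j$, and has likelihood ratio $1+f_j(\omega_j)$ relative to its marginal law.

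Let $\mathbb Q$ be the product of these marginal laws. Each $f_j$ has mean zero over states. For each fixed $\omega$, we have $\mathbb E_{\mathbb Q}f_j(\omega)=0$. By class symmetry, $\xi_j:=\mathbb E_{\mathbb Q}f_j(\omega)^2$ does not depend on $\omega$. For a subtree, $\xi_j\le\chi_k$. For a feature, $\xi_j=O(\varepsilon^2)$, because its posterior is the softmax of $(\varepsilon\langle\mathbf x,\boldsymbol\mu_a\rangle)_a$.

Given $\omega_v=\omega$, the density of the inputs relative to $\mathbb Q$ is
$$F(\omega)=\sum_JF_J(\omega),\qquad F_J(\omega)=\mathbb E\Big[\prod_{j\in J}f_j(\omega_j)\ \Big|\ \omega_v=\omega\Big].$$
Here $J$ ranges over subsets of the inputs, and the expectation is over labels only. The $F_J$ are orthogonal under $\mathbb Q$. We have $F_\emptyset=1$, and Jensen's inequality gives $\mathbb E_{\mathbb Q}\|F_J\|^2\le\prod_{j\in J}\xi_j$. For a subtree input, $F_{\{j\}}=\mathsf P_jf_j$.

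Let $Z$ be the mean of $F$ over states. The singleton terms have mean zero, so
$$\mathbb E_{\mathbb Q}(Z-1)^2\le\Xi:=\sum_{|J|\ge2}\prod_{j\in J}\xi_j.$$
The posterior density is $F/Z$, and $\|F/Z-1\|^2\le C^2$. Treating $Z\ge1/2$ and $Z<1/2$ separately gives
$$Z\|F/Z-1\|^2\le2\|F-1\|^2+2C^2(Z-1)^2.$$
The $\mathbb Q$-expectation of the left side is the conditional value of $\mathbb E\|f\|^2$. Hence that value is at most
$$2\sum_j\mathbb E_{\mathbb Q}\|F_{\{j\}}\|^2+(2+2C^2)\,\Xi.$$

Let $V_r$ be the number of inputs. If all $\xi_j\le1$, then $\Xi\le2^{V_r}\max_j\xi_j^2$. Moreover $\mathbb E2^{V_r}<\infty$, since the generating function of $V_r$ is obtained by finitely many iterations of $z\mapsto\lambda e^{d(z-1)}$, starting from $z=\lambda$.

**Step 3: Induction.** By (8), choose $r$ with $\Gamma_r\le1/4$ for both types. Averaging Step 2 gives a constant $M$ such that, for small $\varepsilon$ and $\chi_k\le1$,
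$$\chi_{k+r}\le\tfrac12\chi_k+M(\varepsilon^2+\chi_k^2).$$
Starting from $\chi_0=0$, induction gives $\chi_{jr}\le4M\varepsilon^2$ for all $j$, provided $\varepsilon$ is small enough.

Every local classifier is a function of some $O_o^{jr}$. Its accuracy is therefore at most $1/C+\sqrt{\chi_{jr}}=1/C+O(\varepsilon)$, uniformly in its radius. ∎
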